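# The Variance Barrier in PAC-Bayesian Analysis of the Exploration-Exploitation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much PAC-Bayesian regret bounds for multiarmed bandits can gain from exact knowledge of the variance of importance weighted estimates. Seldin et al. (2011) proposed to improve their per-round bound from $(K/t)^{1/3}$ to $(K/t)^{1/2}$ by showing that the posterior average of this variance is $O(Kt)$. We prove that this variance bound fails whenever their strategy is tuned to improve the regret polynomially. We find the trade-off between regret and variance up to logarithmic factors, and show that the best rate the proposal can give is $(K/t)^{3/7}$. The underlying lower bound applies to every posterior that discards empirically poor actions.

## 1. Introduction

Importance weighting lets a learner with limited feedback estimate the reward of every action without bias. The price is variance, which is largest for the actions that are played least. A PAC-Bayesian bound charges only for the average variance under the learner's posterior, so one may hope that rarely played actions contribute little.

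An informal example shows what can go wrong. Take two actions whose expected rewards differ by about $t^{-1/4}$, and a learner that explores at rate $t^{-1/2}$. While the worse action is played at this rate, the noise in its estimate is as large as the gap, so it can catch up with the better action by chance. It is then played more often, the noise drops, and the estimate stays too high for a long time. The action now has posterior weight about $t^{-1/4}$, but it still carries the cumulative variance $t^{3/2}$ that it collected earlier. It contributes $t^{5/4}$ to the average, rather than $t$.

Seldin et al. (2011) introduced the PAC-Bayes-Bernstein inequality for martingales and applied it to a smoothed Gibbs strategy with $K$ actions. They bounded the cumulative variance of each action by $2t/\varepsilon_t$, where $\varepsilon_t$ is the exploration rate, and obtained per-round regret $\tilde O((K/t)^{1/3})$. They proposed to reach $\tilde O((K/t)^{1/2})$ by proving that the averaged variance is $O(Kt)$. Seldin et al. (2012a) restated this as a conjecture about EXP3 (Auer et al., 2002) and supported it with experiments at a fixed gap. Later work refined the inequality (Seldin et al., 2012b) and the analysis of EXP3 in stochastic environments (Seldin et al., 2013). Flynn et al. (2022) survey the area. To our knowledge, the worst-case order of the averaged variance has remained unknown.

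The closest negative results concern adversarial rewards. Dani and Hayes (2006) showed that an adaptive adversary forces total regret $\Omega(t^{2/3})$ on EXP3. Pogodin and Lattimore (2019) showed that the regret of related algorithms can have quadratic variance. For stochastic rewards, Zhan et al. (2026) studied how often the importance weighted estimates of Tsallis-INF misorder the actions at a fixed gap. That event is polynomially rare, whereas the effect studied here has constant probability.

We prove a lower bound for arbitrary history-dependent posteriors that discard empirically poor actions, and a matching upper bound for the Gibbs posterior. Up to logarithmic factors, the smallest averaged variance compatible with worst-case per-round regret $r$ for the Gibbs strategy is
$$
Kt\sqrt{\frac{K}{t r^3}},\qquad (K/t)^{1/2}\le r\le (K/t)^{1/3}.
$$
It equals $Kt$ only at the regret rate that Seldin et al. (2011) had already obtained. At the minimax rate it is $K^{3/4}t^{5/4}$. Balancing regret against variance gives the exponent $3/7$.

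Our subject is what a variance-based bound can certify. The expected total regret of suitably tuned EXP3 is known to be $\tilde O(\sqrt{Kt})$, and our results show that the PAC-Bayes-Bernstein bound misses this rate by a polynomial factor.

Section 2 states the results and Section 3 discusses them. The appendix contains the proofs.

## 2. Main Results

We first give the general lower bound. We then match it for the Gibbs strategy and derive the consequences for regret bounds. Finally, we find how heavy the tails of a posterior must be to escape it.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, and $C_\delta$ depends only on $\delta$. Their values may change between occurrences.

### 2.1. A Lower Bound on the Cumulative Variance

A *problem* consists of $K\ge2$ actions with i.i.d. rewards in $[0,1]$. Action $a$ has mean $R(a)$, a best action is $a^*$, and $\Delta(a)=R(a^*)-R(a)$. In round $t$ the learner draws $A_t\sim\pi_t$ and receives $R_t$. We write $\mathcal T_t$ for the history and $\mathbb E_t$ for expectation given $\mathcal T_t$. Define
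$$
R_t^a=\frac{R_t\mathbf 1\{A_t=a\}}{\pi_t(a)},\qquad 
\hat R_t(a)=\frac1t\sum_{s=1}^tR_s^a,\qquad 
\hat\Delta_t(a)=\hat R_t(a^*)-\hat R_t(a).
$$
The process $M_t(a)=t(\hat\Delta_t(a)-\Delta(a))$ is a martingale with cumulative variance
$$
W_t(a)=\sum_{s=1}^t\mathbb E_{s-1}\big[(R_s^{a^*}-R_s^a-\Delta(a))^2\big].
$$
A distribution in place of an action denotes an average, as in $W_t(\rho)=\sum_a\rho(a)W_t(a)$.

A *strategy* chooses a $\mathcal T_t$-measurable posterior $\rho_t$, with $\rho_0$ uniform, and plays
$$
\pi_{t+1}(a)=(1-K\varepsilon_{t+1})\rho_t(a)+\varepsilon_{t+1}.
$$
The rates $\varepsilon_t\in(0,1/K]$ are fixed in advance, with $\varepsilon_t$ nonincreasing and $t\varepsilon_t$ nondecreasing. Every strategy satisfies $W_t(a)\le2t/\varepsilon_t$ (Seldin et al., 2011, Lemma 1).

Fix $\alpha=10^{-6}$; we do not optimize constants. Call an integer $T$ *admissible* if $T\ge\alpha^{-2}$ and $T\varepsilon_{3T}\ge2$. The technical condition in Theorem 2 of Seldin et al. (2011) forces $t\varepsilon_t\to\infty$, so under it all large $T$ are admissible.

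We say that a property holds *often* if, with probability at least $\alpha^2/4$, it holds in at least $\alpha^2T/2$ of the rounds $T/2\le t<3T$. Such a property has probability at least $c$ in some fixed round of this range.

Let $\mathrm{lag}_t(a)=\max_{a'}\hat R_t(a')-\hat R_t(a)$. A strategy is *$g$-selective at $T$* if, for $T\le t<3T$,
$$
\mathrm{lag}_t(a)>g\quad\Longrightarrow\quad\rho_t(a)\le\varepsilon_{3T}.
$$
This adapts the mean-based property of Braverman et al. (2018) to importance weighted estimates; see also Durmann and Kleber (2026). The posterior is otherwise unrestricted and may even depend on the problem.

**Theorem 1.** *Let $T$ be admissible, put $\varepsilon=\varepsilon_{3T}$ and $d=\alpha/\sqrt{T\varepsilon}$, and assume $K\varepsilon\le1/2$. Take any problem with $R(a^*)=1/2+d$ and $R(a)=1/2$ for $a\ne a^*$. Define*
$$
\mathcal S_t=\left\{a:\ W_t(a)\ge\frac{\alpha^3T}{\varepsilon}\ \text{ and }\ |M_t(a)|\ge\frac\alpha2\sqrt{\frac T\varepsilon}\right\}.
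$$
*If the strategy is $g$-selective at $T$ for some $0<g\le d/2$, then often*
$$
\rho_t(\mathcal S_t)\ge\frac18\min\left\{1,\ \frac Kg\sqrt{\frac\varepsilon T}\right\}.\tag{1}
$$

The actions in $\mathcal S_t$ have large estimation errors as well as large variances. Replacing $W_t$ by another variance proxy therefore does not help. Suppose that $U_t(a)\ge0$ does not depend on the prior, and that for each prior $\mu$, with probability at least $1-\alpha^2/8$, all $\rho$ and all $t<3T$ satisfy
$$
|M_t(\rho)|\le\sqrt{U_t(\rho)\Lambda}+\Lambda/\varepsilon,\qquad \Lambda=KL(\rho\|\mu)+L.
$$
Take $\mu$ uniform and $\rho$ a point mass. If $\sqrt{T\varepsilon}\ge4(\ln K+L)/\alpha$, then on this event $U_t(a)\ge cT/(\varepsilon(\ln K+L))$ for every $a\in\mathcal S_t$.

### 2.2. Application to the Gibbs Strategy

A *Gibbs strategy* uses $\rho_t(a)\propto e^{\gamma_t\hat R_t(a)}$, where $\gamma_1,\gamma_2,\dots$ are positive, nondecreasing and fixed in advance. At an admissible $T$ it is $g$-selective for every $g\ge\ln T/\gamma_T$, because a larger lag gives $\rho_t(a)\le1/T\le\varepsilon_{3T}$.

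Consider the tuning tested by Seldin et al. (2012a), namely $\varepsilon_t=(Kt)^{-1/2}$ (capped at $1/K$) and $\gamma_t=\sqrt{t\ln K/K}$. For admissible $T\ge CK\ln^4T$, Theorem 1 gives a Bernoulli problem on which often
$$
W_t(\rho_t)\ge c\,K^{3/4}T^{5/4}/\ln T.
$$
This disproves the conjecture for every $K\ge2$. The actions responsible have gaps of order $(T\varepsilon)^{-1/2}$, far above the scale $1/\gamma_T$ at which the difficulty was expected.

The next theorem shows that (1) has the right order. We write $\gamma_t=t\eta_t$.

**Theorem 2.** *Consider a Gibbs strategy with $\eta_0\ge\eta_1\ge\dots>0$ such that, for all $t\ge0$,*
$$
\eta_t\le\varepsilon_{t+1}\le\frac1{2K},\qquad \gamma_{t+1}-\gamma_t\ge\frac{\eta_t}3,\qquad K\gamma_t^2\le\frac t{24}.\tag{2}
$$
*For every problem, every $t\ge K$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sum_a\rho_t(a)\min\left\{\eta_tW_t(a),\sqrt{W_t(a)}\right\}\le C_\delta K\gamma_t\ln^3t,\tag{3}
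$$
*and consequently*
$$
W_t(\rho_t)\le C_\delta\,Kt\left(1+\frac{\gamma_t}{\sqrt{t\varepsilon_t}}\right)\ln^3t.\tag{4}
$$

By (3), for $x\ge1/\eta_t$ the actions with $W_t(a)\ge x^2$ have posterior mass $\tilde O(K\gamma_t/x)$. Theorem 1 attains this mass at $x$ of order $\sqrt{t/\varepsilon_t}$, the largest possible scale.

For $\beta\in[1/3,1/2]$, define the *$\beta$-schedule* by
$$
\eta_t=\frac{(1+t/K)^{\beta-1}}{5K},\qquad \varepsilon_t=\frac{(1+t/K)^{-\beta}}{2K}.
$$
It satisfies (2) and does not use the horizon. These schedules attain the whole trade-off between regret and variance.

**Theorem 3 (Regret-variance trade-off).**

*(i) Let $T$ be admissible for a Gibbs strategy whose expected total regret in the first $T$ rounds is at most $rT$ on every problem, where $r\le c\,(K/(T\ln^2T))^{1/3}$. Then on some problem, often*
$$
W_t(\rho_t)\ge\frac{c}{\ln T}\,KT\sqrt{\frac K{Tr^3}}.
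$$

*(ii) Let $T\ge K$ and $r=(K/T)^\beta$. On every problem, the $\beta$-schedule has expected total regret at most $CrT\ln K$, and with probability at least $1-\delta$,*
$$
W_T(\rho_T)\le C_\delta\,KT\sqrt{\frac K{Tr^3}}\,\ln^3T.
$$

We now turn to the regret bounds that can be derived from the variance. Seldin et al. (2011) start from
$$
\Delta(\pi_{t+1})\le\frac{|M_t(\rho_t)|}t+\frac{\ln K}{\gamma_t}+K\varepsilon_{t+1}.
$$
Their PAC-Bayes-Bernstein inequality bounds $|M_t(\rho_t)|$ by
$$
\sqrt{e-2}\left(KL(\rho_t\|\mu_t)\sqrt{\bar V/L}+W_t(\rho_t)\sqrt{L/\bar V}+\sqrt{L\bar V}\right),
$$
where $L\ge1$ is logarithmic and $\bar V$ is a parameter. For every prior and every $\bar V$, this expression is at least $\sqrt{W_t(\rho_t)}$. The resulting regret bound is therefore at least $B_{t,2}$, where for $p\ge1$ we set
$$
D_{t,p}=\frac1t\Big(\sum_a\rho_t(a)W_t(a)^{p/2}\Big)^{1/p},\qquad 
B_{t,p}=D_{t,p}+\frac{\ln K}{\gamma_t}+K\varepsilon_{t+1}.
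$$
Conversely, a uniform prior and a geometric grid for $\bar V$ give $B_{t,2}$ up to logarithmic factors and an additive $\tilde O(1/(t\varepsilon_t))$ (Seldin et al., 2012b). For the $\beta$-schedule the additive term is $\tilde O((K/t)^\beta)$, so it does not affect the rate.

**Theorem 4.** *Let $1\le p<\infty$ and $\beta_p=\dfrac{p+1}{3p+1}$.*

*(i) For every Gibbs strategy and every admissible $T$, there is a problem on which often $B_{t,p}\ge c\,(K/T)^{\beta_p}/\ln T$.*

*(ii) For the $\beta_p$-schedule, every problem and every $t\ge K$, with probability at least $1-\delta$ we have $B_{t,p}\le C_\delta(K/t)^{\beta_p}\ln^3t$.*

Three cases correspond to three ways of using the variance.

| Quantity used in the bound | $p$ | Best per-round exponent |
|---|---|---|
| Largest variance | $p\to\infty$ | $1/3$ |
| Average variance (PAC-Bayes-Bernstein) | $2$ | $3/7$ |
| Average standard deviation | $1$ | $1/2$ |

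In particular, summing the PAC-Bayes-Bernstein bounds over rounds cannot give a total regret guarantee below $K^{3/7}T^{4/7}$, apart from a logarithmic factor.

### 2.3. Posteriors with Polynomial Tails

Fix $\delta\in(0,1)$ and let
$$
L_t=\ln\frac{2K(t+1)^2}\delta,\qquad 
\varepsilon_t=\min\left\{\frac1{2K},\sqrt{\frac{L_t}{Kt}}\right\},\qquad 
\gamma_t=\frac{t\varepsilon_t}{24L_t}.
$$
The *$q$-posterior* picks one action with zero lag as the leader. It gives every other action the mass $K^{-1}(1+\gamma_t\,\mathrm{lag}_t(a))^{-q}$, and gives the rest to the leader.

**Theorem 5.**

*(i) Fix $q>2$, $K$ and $\delta$. For all large $T$ there is a problem on which often $W_t(\rho_t)\ge T^{5/4-1/(2q)-o(1)}$.*

*(ii) Let $q=2$. On every problem, with probability at least $1-\delta$, all $t\ge1$ satisfy*
$$
W_t(\rho_t)\le90Kt\qquad\text{and}\qquad\Delta(\pi_{t+1})\le49\sqrt{KL_t/t}.
$$

Part (ii) is included to show that the restriction $q>2$ in part (i) is sharp, and it uses known ideas. Polynomially decaying weights appear in Dani and Hayes (2006) and Audibert and Bubeck (2009). The induction in its proof follows the pattern of Agarwal et al. (2014).

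## 3. Discussion

Better control of the variance does improve the exponent of Seldin et al. (2011), but only from $1/3$ to $3/7$. Theorems 4 and 5 give two ways to reach $1/2$. One can keep the Gibbs posterior and average standard deviations, for example by applying Bernstein's inequality to each action separately. One can also keep the averaged variance and use a posterior with inverse-square tails.

The lower bounds hold with constant probability, so they also constrain high-confidence and time-uniform guarantees. The upper bounds in Theorems 2–4 concern one round at a fixed confidence level, and our proof gives $C_\delta=e^{O(1/\delta)}$. We do not claim the exponent $3/7$ with logarithmic dependence on $1/\delta$. The exact powers of $\ln t$ also remain open.

A further question concerns contextual bandits. There, many hypotheses share the sampling probability of one action, and the proof of Theorem 2 does not apply. We do not know whether averaged variance improves the exponent $1/3$ for Gibbs posteriors over general hypothesis classes.

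## A. Proofs

We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. All processes below are bounded on finite time intervals, so optional stopping applies.

### A.1. Proof of Theorem 1

The proof rests on a discrete version of the Tanaka bound for local time. It limits how long an estimate can stay in an interval while its action is rarely played.

**Lemma 1.** *Let $a\ne a^*$ have $R(a)\ge1/2$, and put $x_t=t\hat\Delta_t(a)$ with $x_0=0$. For every strategy, every $w>0$ and every $n$,*
$$
\sum_{t<n}\mathbb E\left[\mathbf 1\{|x_t|\le w\}\min\left\{1,\frac1{w\pi_{t+1}(a)}\right\}\right]\le1152\big(\mathbb E|x_n|+n\Delta(a)\big).
$$

*Proof.* Let $f(x)=\sqrt{x^2+w^2}$ and $\Gamma(x,\xi)=f(x+\xi)-f(x)-f'(x)\xi\ge0$. We have $|f'|\le1$, and $f''\ge1/(12w)$ on $[-2w,2w]$.

Let $|x|\le w$. Taylor's theorem gives $\Gamma(x,\xi)\ge\xi^2/(24w)$ for $|\xi|\le w$. Since $\Gamma(x,\cdot)$ is convex and vanishes at zero, $\Gamma(x,\xi)\ge|\xi|/24$ for $|\xi|\ge w$.

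Put $\xi_t=x_{t+1}-x_t$ and $\pi=\pi_{t+1}(a)$. A reward in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Hence $|\xi_t|\ge1/(4\pi)$ with conditional probability at least $\pi/3$. On $\{|x_t|\le w\}$ this gives
$$
\mathbb E_t\Gamma(x_t,\xi_t)\ge\frac\pi{72}\min\left\{\frac1{16\pi^2w},\frac1{4\pi}\right\}\ge\frac1{1152}\min\left\{\frac1{w\pi},1\right\}.
$$
Finally, $\mathbb E_t\xi_t=\Delta(a)$, so
$$
\sum_{t<n}\mathbb E\Gamma(x_t,\xi_t)=\mathbb Ef(x_n)-w-\Delta(a)\sum_{t<n}\mathbb Ef'(x_t)\le\mathbb E|x_n|+n\Delta(a).\qquad\square
$$

*Proof of Theorem 1.* Put $\sigma=\sqrt{T/\varepsilon}$. Then $Td=\alpha\sigma$, $\sigma\varepsilon\ge1$ and $\sigma\le T$. For $T\le t<3T$ we have $\varepsilon\le\varepsilon_{t+1}\le3\varepsilon$, and hence
$$
\mathrm{lag}_t(a)>g\quad\Longrightarrow\quad\pi_{t+1}(a)\le4\varepsilon.\tag{5}
$$

Let $X$ be the fraction of rounds $T\le t<3T$ in which (1) holds. It suffices to show $\mathbb EX\ge\alpha^2/2$, since $X\le1$ then gives $\mathbb P(X\ge\alpha^2/4)\ge\alpha^2/4$. Let $H_t$ be the event $\mathrm{lag}_t(a^*)>g$.

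**Case 1:** $\sum_{t=T}^{3T-1}\mathbb P(H_t)\ge2\alpha^2T$.

On $H_t$, every action with $\hat R_t(a)\le\hat R_t(a^*)$ has posterior mass at most $\varepsilon$. The remaining actions have total mass at least $1-K\varepsilon\ge1/2$. Each of them has $\hat\Delta_t(a)<0$, and so $|M_t(a)|\ge Td=\alpha\sigma$.

By (5), on $H_s$ every $a\ne a^*$ satisfies
$$
W_{s+1}(a)-W_s(a)\ge\frac{R(a^*)^2}{\pi_{s+1}(a^*)}+\frac{R(a)^2}{\pi_{s+1}(a)}-d^2\ge\frac1{16\varepsilon}.
$$
Among the rounds of $[T,3T)$ in which $H_t$ occurs, discard the first $\lfloor\alpha^2T\rfloor$, noting that $\lfloor\alpha^2T\rfloor\ge\alpha^2T/2$. In each remaining round, all $a\ne a^*$ have $W_t(a)\ge\alpha^2\sigma^2/32\ge\alpha^3\sigma^2$, so $\rho_t(\mathcal S_t)\ge1/2$. The expected number of remaining rounds is at least $\alpha^2T$. Thus $\mathbb EX\ge\alpha^2/2$.

**Case 2:** $\sum_{t=T}^{3T-1}\mathbb P(H_t)<2\alpha^2T$.

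Choose $n\in[2T,3T)$ with $\mathbb P(H_n)\le2\alpha^2$. Fix $a\ne a^*$ and let $x_t=t\hat\Delta_t(a)$. Outside $H_n$ we have $x_n\ge-gn\ge-\frac32\alpha\sigma$. In all cases $(x_n)_-\le|M_n(a)|$, and $\mathbb EM_n(a)^2=\mathbb EW_n(a)\le6\sigma^2$. The Cauchy–Schwarz inequality gives
$$
\mathbb E(x_n)_-\le\tfrac32\alpha\sigma+\sqrt{12}\,\alpha\sigma\le5\alpha\sigma.
$$
Since $\mathbb Ex_n=nd\le3\alpha\sigma$,
$$
\mathbb E|x_n|+nd=2nd+2\mathbb E(x_n)_-\le16\alpha\sigma.\tag{6}
$$
The right side of Lemma 1 is therefore at most $C_0\alpha\sigma$, where $C_0=18432$.

Draw $\tau$ uniformly from $\{T,\dots,2T-1\}$, independently of the game. We bound the probabilities of five events.

1. The event $H_\tau$ has probability at most $2\alpha^2$.

2. The event $|x_\tau|>\sigma$ has probability at most $16\alpha$. Indeed, $x_t=\mathbb E_tx_n-(n-t)d$, so (6) gives $\mathbb E|x_t|\le16\alpha\sigma$ for $t\le n$.

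3. The event $2gT<x_\tau\le\sigma$ has probability at most $4C_0\alpha$. On it $\mathrm{lag}_\tau(a)>g$, so by (5) the summand of Lemma 1 with $w=\sigma$ is at least $1/(4\sigma\varepsilon)=\sigma/(4T)$.

4. The event $\{|x_\tau|\le2gT,\ \pi_{\tau+1}(a)\le1/(g\sigma)\}$ has probability at most $2C_0\alpha$. On it the summand of Lemma 1 with $w=2gT$ is at least $\sigma/(2T)$.

5. The event $\{|M_\tau(a)|\ge\alpha\sigma/2,\ W_\tau(a)<\alpha^3\sigma^2\}$ has probability at most $4\alpha$. To see this, stop $M(a)$ at the first $s$ with $W_{s+1}(a)\ge\alpha^3\sigma^2$. This is a stopping time because $W$ is predictable. The stopped martingale has second moment at most $\alpha^3\sigma^2$ and agrees with $M_\tau(a)$ on the event, so Chebyshev's inequality applies.

These probabilities sum to at most $(6C_0+22)\alpha<1/4$.

Suppose that none of the five events occurs. Excluding the first three gives $|x_\tau|\le2gT$. Excluding the fourth then gives $\pi_{\tau+1}(a)>1/(g\sigma)\ge2\varepsilon/\alpha$, so
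$$
\rho_\tau(a)\ge\pi_{\tau+1}(a)-3\varepsilon\ge\frac1{2g\sigma}>\varepsilon.
$$
Selectivity now implies $\hat\Delta_\tau(a)\le\mathrm{lag}_\tau(a)\le g\le d/2$. Hence $|M_\tau(a)|\ge\alpha\sigma/2$, and excluding the fifth event gives $a\in\mathcal S_\tau$.

By Markov's inequality, with probability at least $1/2$ these conclusions hold for at least half of the $K-1$ suboptimal actions. In that case
$$
\rho_\tau(\mathcal S_\tau)\ge\frac{K-1}{4g\sigma}\ge\frac K{8g\sigma}.
$$
Thus $\mathbb EX\ge1/4$. $\square$

### A.2. Proof of Theorem 2

We need an inequality that bounds the variance of a martingale by its deviations. Its proof is a standard stopping argument (see Burkholder, 1973).

**Lemma 2.** *Let $N$ be a martingale with $N_0=0$, increments at most $1/\eta$ in absolute value, and cumulative variance $V$. Define*
$$
\phi(v)=\min\{\eta v,\sqrt v\},\qquad h(y)=\frac{e^{-\eta|y|}-1+\eta|y|}\eta.
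$$
*Then $\mathbb E\phi(V_t)\le C\ln(3t)\,\mathbb Eh(N_t)$.*

*Proof.* The function $h$ is convex and satisfies $h(y)\ge\min\{\eta y^2,|y|\}/e$. Hence $y^2\le2ex\,h(y)$ whenever $x\ge1/\eta$ and $|y|\le2x$.

Fix $x\ge1/\eta$. Let $\zeta$ be the first $s\le t$ with $|N_s|>x$, or $t$ if there is none. Then $|N_\zeta|\le2x$, and
$$
\mathbb E\min\{V_t,x^2\}\le\mathbb EV_\zeta+x^2\mathbb P(|N_\zeta|>x)\le2\mathbb EN_\zeta^2\le4ex\,\mathbb Eh(N_\zeta)\le4ex\,\mathbb Eh(N_t).
$$
Put $x_j=2^j/\eta$ and $J=\lceil\frac12\log_2t\rceil$. Since $V_t\le t/\eta^2\le x_J^2$,
$$
\phi(V_t)\le2\sum_{j=0}^J\frac{\min\{V_t,x_j^2\}}{x_j}.
$$
Taking expectations proves the lemma. $\square$

Let $N_s(a)=s(\hat R_s(a)-R(a))$, with cumulative variance $V_s(a)$. Since $M_s(a)=N_s(a^*)-N_s(a)$,
$$
W_s(a)\le2V_s(a)+2V_s(a^*).\tag{7}
$$
We compare the posterior with $\mu_s(a)\propto e^{\gamma_sR(a)}$. This is the distribution-dependent prior that Seldin et al. (2011) used, following Lever et al. (2010). Define
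$$
u_s(a)=e^{\eta_sN_s(a)},\qquad v_s(a)=\frac{u_s(a)-1}{\eta_s},\qquad Z_s=\sum_a\mu_s(a)u_s(a).
$$
Then $\rho_s(a)=\mu_s(a)u_s(a)/Z_s$. As $V_{s+1}(a)-V_s(a)\le1/\pi_{s+1}(a)\le2/\rho_s(a)$,
$$
u_s(a)\big(V_{s+1}(a)-V_s(a)\big)\le\frac{2Z_s}{\mu_s(a)}.\tag{8}
$$
For every real $y$, the ratio $(e^{\eta y}-1)/\eta$ is nondecreasing in $\eta$. Also $\eta_s(N_{s+1}(a)-N_s(a))\le1$ by (2), and $e^z\le1+z+z^2$ for $z\le1$. With (8), these facts give
$$
\mathbb E_sv_{s+1}(a)\le\frac{\mathbb E_se^{\eta_sN_{s+1}(a)}-1}{\eta_s}\le v_s(a)+\frac{2\eta_sZ_s}{\mu_s(a)}.\tag{9}
$$

For a fixed $t$, write $m_s(a)=\mu_t(a)/\mu_s(a)$ and $k(a)=1+K\mu_t(a)$. Note that $\sum_ak(a)=2K$.

**Lemma 3.** *For every $t$, every $s\le t$ and every $a$,*
$$
m_s(a)\le k(a),\qquad \mu_t(a)\mathbb Ev_t(a)\le12k(a)\gamma_t,\qquad \mathbb EZ_t\le2,\qquad \mathbb E(\ln Z_t)_-\le1.
$$

*Proof.* The quantity $1/\mu_s(a)=\sum_{a'}e^{\gamma_s(R(a')-R(a))}$ is convex in $\gamma_s\in[0,\gamma_t]$. It is therefore at most $\max\{K,1/\mu_t(a)\}$, which proves the first claim.

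We prove the next two claims by induction on $t$, starting from $Z_0=1$ and $v_0=0$. Condition (2) gives $\sum_{s<t}\eta_s\le3\gamma_t$. If $\mathbb EZ_s\le2$ for all $s<t$, then summing (9) yields the second claim. It follows that
$$
\mathbb EZ_t=1+\eta_t\sum_a\mu_t(a)\mathbb Ev_t(a)\le1+24K\gamma_t^2/t\le2.
$$

Jensen's inequality gives $\mathbb E\ln Z_t\ge\eta_t\sum_a\mu_t(a)\mathbb EN_t(a)=0$. Hence $\mathbb E(\ln Z_t)_-\le\mathbb E(\ln Z_t)_+\le\mathbb EZ_t/e\le1$. $\square$

*Proof of Theorem 2.* Fix $t\ge K$ and let $\ell=\ln(3t)$. Take $\phi$ and $h$ from Lemma 2 with $\eta=\eta_t$, and put $G_s(a)=\phi(V_s(a))$. Up to time $t$, the increments of $N(a)$ are at most $1/\varepsilon_t\le1/\eta_t$ in absolute value, so Lemma 2 applies.

**Step 1: individual actions.** The inequality $h(y)\le(e^{\eta_ty}-1-\eta_ty)/\eta_t$ gives $\mathbb Eh(N_t(a))\le\mathbb Ev_t(a)$.

For a second bound, use $h(y)\le|y|$ and $\mathbb Eu_t(a)\le2/\mu_t(a)\le2Ke^{\gamma_t\Delta(a)}$. They give
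$$
\mathbb Eh(N_t(a))\le2\mathbb E(N_t(a))_+\le\frac2{\eta_t}\ln\big(1+\mathbb Eu_t(a)\big)\le\frac{2(\ell+\gamma_t\Delta(a))}{\eta_t}.
$$
By Lemmas 2 and 3,
$$
\mu_t(a)\mathbb EG_t(a)\le C\ell k(a)\gamma_t,\qquad 
\eta_t\mathbb EG_t(a)\le C\ell\big(\ell+\gamma_t\Delta(a)\big).\tag{10}
$$

**Step 2: decay of the prior.** Let $s<t$ and $y=(\gamma_t-\gamma_s)\Delta(a)$. The sum $\sum_{a'}e^{-\gamma\Delta(a')}$ lies in $[1,K]$ for every $\gamma\ge0$, so $m_s(a)\le Ke^{-y}$. Using this bound for $y>\ell$, and $m_s(a)\le k(a)$ for $y\le\ell$, we obtain $y\,m_s(a)\le\ell k(a)$. Therefore
$$
m_s(a)\big(\ell+\gamma_t\Delta(a)\big)\le\frac{2\ell k(a)\gamma_t}{\gamma_t-\gamma_s}.\tag{11}
$$

**Step 3: the posterior average.** The weight of an action and its variance are dependent, so we track their product. For $s\le t$ let
$$
Y_s=\sum_a\mu_t(a)\big(1+\eta_tv_s(a)\big)G_s(a).
$$
Since $\eta_t\le\eta_s$, we have $0\le1+\eta_tv_s(a)\le1+u_s(a)$. Thus $Y_s\ge0$, $Y_0=0$ and $Y_t=Z_tG_t(\rho_t)$.

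The variable $G_{s+1}(a)$ is $\mathcal T_s$-measurable, and
$$
0\le G_{s+1}(a)-G_s(a)\le\eta_t\big(V_{s+1}(a)-V_s(a)\big).
$$
By (8) and (9), $\mathbb E_sY_{s+1}\le Y_s+Q_s$, where
$$
Q_s=\sum_a\Big[\mu_t(a)\big(G_{s+1}(a)-G_s(a)\big)+2\eta_tZ_sm_s(a)+2\eta_t\eta_sZ_sm_s(a)G_{s+1}(a)\Big]
$$
is nonnegative and $\mathcal T_s$-measurable. Apply $m_s(a)\le k(a)$ to the second term and (11) to the third. This gives $\sum_{s<t}Q_s\le I_1+I_2I_3$, with
$$
I_1=G_t(\mu_t)+4K\eta_t\sum_{s<t}Z_s,\qquad 
I_2=4\ell\gamma_t\sum_a\frac{k(a)\eta_tG_t(a)}{\ell+\gamma_t\Delta(a)},\qquad 
I_3=\sum_{s<t}\frac{\eta_sZ_s}{\gamma_t-\gamma_s}.
$$
By (10) and Lemma 3, $\mathbb EI_1\le C\ell K\gamma_t$ and $\mathbb EI_2\le C\ell^2K\gamma_t$. By (2),
$$
\mathbb EI_3\le6\sum_{s<t}\frac{\gamma_{s+1}-\gamma_s}{\gamma_t-\gamma_s}\le6\left(1+\ln\frac{\gamma_t}{\gamma_t-\gamma_{t-1}}\right)\le6(1+\ell).
$$
Three applications of Markov's inequality show that, with probability at least $1-\delta/2$,
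$$
\sum_{s<t}Q_s\le\bar Q:=C\delta^{-2}\ell^3K\gamma_t.
$$

Let $\zeta$ be the first $s<t$ with $Q_0+\dots+Q_s>\bar Q$, or $t$ if there is none. Optional stopping gives $\mathbb EY_\zeta\le\bar Q$. Hence $Y_t\le6\bar Q/\delta$ with probability at least $1-2\delta/3$.

**Step 4: conclusion.** By Lemma 3, $Z_t\ge e^{-6/\delta}$ with probability at least $1-\delta/6$. Since $\mu_t(a^*)\ge1/K$, the first bound in (10) gives $G_t(a^*)\le C\ell K\gamma_t/\delta$ with probability at least $1-\delta/6$.

The function $\phi$ is nondecreasing and concave, with $\phi(0)=0$. So (7) gives
$$
\sum_a\rho_t(a)\phi(W_t(a))\le2Y_t/Z_t+2G_t(a^*),
$$
which proves (3). Finally, $v\le(1/\eta_t+\sqrt{2t/\varepsilon_t})\,\phi(v)$ for $0\le v\le2t/\varepsilon_t$, and (4) follows. $\square$

### A.3. Proofs of Theorems 3 and 4

Both lower bounds come from the following consequence of Theorem 1. Put $\kappa=K/T$ and $c_0=(\alpha^2/128)^{1/3}$. Admissibility implies $\kappa\le1/2$.

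**Lemma 4.** *Let $T$ be admissible for a Gibbs strategy. Suppose that*
$$
r\le c_0(\kappa/\ln^2T)^{1/3},\qquad K\varepsilon_{3T}\le2r,\qquad \gamma_T\ge\frac1{4r}.
$$
*Then for every $p\ge1$, on the problems of Theorem 1, often*
$$
D_{t,p}\ge c\,(\ln T)^{-1/p}(\kappa/r)^{(p+1)/(2p)}.
$$

*Proof.* Write $\varepsilon=\varepsilon_{3T}$. The strategy is $g$-selective with $g=4r\ln T$. We have $K\varepsilon\le1/2$ and $2\le T\varepsilon\le2r/\kappa$. The assumption on $r$ gives
$$
g^2\le\frac{\alpha^2\kappa}{8r}\le\frac{d^2}4.
$$
Theorem 1 therefore applies, and often
$$
D_{t,p}^p\ge c^p(T\varepsilon)^{-p/2}\min\left\{1,\frac\kappa g\sqrt{T\varepsilon}\right\}.
$$
For $p\ge1$ the right side is nonincreasing in $T\varepsilon$, so we may replace $T\varepsilon$ by $2r/\kappa$. The second entry of the minimum becomes $\sqrt{2\kappa/r}/(4\ln T)$. This is at most $1$ because $r\ge\kappa$, and the claim follows. $\square$

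For the upper bounds, we check that the $\beta$-schedule satisfies (2). Write $n_t=1+t/K$. Since $\beta\le1/2$ and $n_{t+1}\le\frac32n_t$,
$$
\eta_t\le\frac{n_t^{-\beta}}{5K}\le\varepsilon_{t+1}\le\frac1{2K},\qquad 
K\gamma_t^2\le\frac{t\,n_t^{2\beta-1}}{25}\le\frac t{25}.
$$
Since $\beta\ge1/3$, Bernoulli's inequality gives $\eta_{t+1}/\eta_t\ge1-\frac2{3(K+t)}$. Hence
$$
\gamma_{t+1}-\gamma_t\ge\eta_t\left(1-\frac{2(t+1)}{3(K+t)}\right)\ge\frac{\eta_t}3.
$$
Moreover, for $t\ge K$, both $1/\gamma_t$ and $K\varepsilon_t$ are within absolute constant factors of $(K/t)^\beta$.

*Proof of Theorem 3.* (i) We derive the assumptions of Lemma 4 from two test problems.

First let $a^*$ always pay $1$ and let the other actions pay $0$. Each of the first $T$ rounds has regret at least $(K-1)\varepsilon_T$. Thus $K\varepsilon_{3T}\le2r$.

Next let $a^*$ always pay $d'=\min\{1,1/\gamma_T\}$ and let the others pay $0$. Then $\rho_s(a^*)\ge1/K$, so $\pi_{s+1}(a^*)\le\rho_s(a^*)$. The function $1/(1+e^y)$ is convex and decreasing on $[0,\infty)$. For $1\le s<T$ it follows that
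$$
\mathbb E[1-\pi_{s+1}(a^*)]\ge\mathbb E\frac1{1+e^{\gamma_s\hat R_s(a^*)}}\ge\frac1{1+e^{\gamma_sd'}}\ge\frac14.
$$
The same lower bound holds in the first round. Thus $r\ge d'/4$. As $r<1/4$, we conclude that $\gamma_T\ge1/(4r)$.

Lemma 4 with $p=2$ now shows that often $W_t(\rho_t)\ge cT^2(\kappa/r)^{3/2}/\ln T$, which is the claim.

(ii) The variance bound follows from (4), because $\gamma_T/\sqrt{T\varepsilon_T}\le C\sqrt{\kappa/r^3}$ and $\kappa/r^3\ge1$.

The regret bound is the usual EXP3 argument (Auer et al., 2002). Let
$$
\Phi_s=\frac1{\eta_s}\ln\Big(\frac1K\sum_ae^{\eta_ss\hat R_s(a)}\Big),\qquad\Phi_0=0.
$$
Decreasing $\eta_s$ cannot increase this expression, and $\eta_sR^a_{s+1}\le1$. Therefore
$$
\mathbb E_s\Phi_{s+1}-\Phi_s\le\sum_a\rho_s(a)\,\mathbb E_s\big[R^a_{s+1}+\eta_s(R^a_{s+1})^2\big]\le R(\rho_s)+2K\eta_s.
$$
We also have $\mathbb E\Phi_T\ge TR(a^*)-\ln K/\eta_T$ and $\Delta(\pi_{s+1})\le\Delta(\rho_s)+K\varepsilon_{s+1}$. So the expected total regret is at most
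$$
\frac{T\ln K}{\gamma_T}+3K\sum_{s=1}^T\varepsilon_s\le CrT\ln K.\qquad\square
$$

*Proof of Theorem 4.* The exponent $\beta_p$ lies in $(1/3,1/2]$ and satisfies
$$
(1-\beta_p)\frac{p+1}{2p}=\beta_p.\tag{12}
$$

(i) Let $r=c_0\kappa^{\beta_p}/\ln T$. If $K\varepsilon_{3T}>2r$ or $\gamma_T<1/(4r)$, then monotonicity gives $B_{t,p}\ge r$ for all $t\le T$, on every problem. Otherwise Lemma 4 applies, and by (12) often $D_{t,p}\ge c\kappa^{\beta_p}$.

(ii) Let $r=(K/t)^{\beta_p}$. For $0\le v\le2t/\varepsilon_t$,
$$
v^{p/2}\le\eta_t^{-p}+(2t/\varepsilon_t)^{(p-1)/2}\min\{\eta_tv,\sqrt v\}.
$$
On the event (3), this gives
$$
D_{t,p}^p\le\gamma_t^{-p}+C_\delta\left(\frac2{t\varepsilon_t}\right)^{(p-1)/2}\frac{K\gamma_t}t\ln^3t
\le(Cr)^p+C_\delta C^p\left(\frac K{tr}\right)^{(p+1)/2}\ln^3t.
$$
By (12), $(K/(tr))^{(p+1)/2}=r^p$, so $D_{t,p}\le C_\delta r\ln^3t$. The other two terms of $B_{t,p}$ sum to at most $Cr\ln K$. $\square$

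### A.4. Proof of Theorem 5

*Proof.* Both $L_t$ and $t/L_t$ are nondecreasing. Hence $\varepsilon_t$ is nonincreasing, while $t\varepsilon_t$ and $\gamma_t$ are nondecreasing.

(i) The strategy is $g$-selective at $T$ with
$$
g=(K\varepsilon_{3T})^{-1/q}/\gamma_T=T^{1/(2q)-1/2+o(1)}.
$$
In Theorem 1 we have $d=T^{-1/4+o(1)}$, so $q>2$ gives $g\le d/2$ for large $T$. The mass in (1) is $T^{-1/4-1/(2q)+o(1)}$, and every action in $\mathcal S_t$ has variance at least $T^{3/2-o(1)}$. Multiplying the two proves the claim.

(ii) Let $N$ and $V$ be as in Section A.2, and put $b_t(a)=1+\gamma_t\Delta(a)$. For $0<\lambda\le\varepsilon_t$, the inequality $e^z\le1+z+z^2$ for $z\le1$ gives $\mathbb Ee^{\pm\lambda N_t(a)-\lambda^2V_t(a)}\le1$. Take $\lambda=\varepsilon_t/b_t(a)$, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, all $t$ and $a$ satisfy
$$
|N_t(a)|\le\frac{b_t(a)L_t}{\varepsilon_t}+\frac{\varepsilon_tV_t(a)}{b_t(a)}.\tag{13}
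$$
On this event we show by induction on $t$ that, for all $a$,
$$
\gamma_t|\hat R_t(a)-R(a)|\le b_t(a)/4.\tag{14}
$$

If (14) holds at time $s$, then $\gamma_s|\max_a\hat R_s(a)-R(a^*)|\le1/4$, and so
$$
\tfrac12b_s(a)\le1+\gamma_s\,\mathrm{lag}_s(a)\le\tfrac32b_s(a).\tag{15}
$$
The leader has mass at least $1/K$. Thus $1/\pi_{s+1}(a)\le2/\rho_s(a)\le5Kb_s(a)^2$ for every action.

Assume (14) for all $1\le s<t$. Since $\pi_1$ is uniform, we obtain $V_t(a)\le5Kt\,b_t(a)^2$. Using $Kt\varepsilon_t^2\le L_t$ in (13) gives
$$
|N_t(a)|\le\frac{6b_t(a)L_t}{\varepsilon_t}=\frac{t\,b_t(a)}{4\gamma_t},
$$
which completes the induction.

By (15), the leader has $b_t(a)\le2$, and every other action has $\rho_t(a)b_t(a)^2\le4/K$. Hence $\sum_a\rho_t(a)b_t(a)^2\le8$. With (7), this gives $W_t(\rho_t)\le80Kt+10Kt=90Kt$.

The same bound gives $\gamma_t\Delta(\rho_t)\le\sqrt8-1\le2$, so $\Delta(\pi_{t+1})\le2/\gamma_t+K\varepsilon_t$. For $t\ge4KL_t$ the right side equals $49\sqrt{KL_t/t}$. For smaller $t$ the claimed regret bound exceeds $1$. $\square$

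## References

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. E. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Braverman, M., Mao, J., Schneider, J., and Weinberg, S. M. Selling to a no-regret buyer. In *EC*, 2018.

Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1(1), 1973.

Dani, V. and Hayes, T. P. How to beat the adaptive multi-armed bandit. arXiv:cs/0602053, 2006.

Durmann, J. and Kleber, A. Mean-based algorithms: A lower bound and regret. arXiv:2606.04931, 2026.

Flynn, H., Reeb, D., Kandemir, M., and Peters, J. PAC-Bayes bounds for bandit problems: A survey and experimental comparison. arXiv:2211.16110, 2022.

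Lever, G., Laviolette, F., and Shawe-Taylor, J. Distribution-dependent PAC-Bayes priors. In *ALT*, 2010.

Pogodin, R. and Lattimore, T. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. arXiv:1903.07890, 2019.

Seldin, Y., Cesa-Bianchi, N., Laviolette, F., Auer, P., Shawe-Taylor, J., and Peters, J. PAC-Bayesian analysis of the exploration-exploitation trade-off. arXiv:1105.4585, 2011.

Seldin, Y., Cesa-Bianchi, N., Auer, P., Laviolette, F., and Shawe-Taylor, J. PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits. *JMLR Workshop and Conference Proceedings*, 2012a. arXiv:1110.6755.

Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58(12), 2012b.

Seldin, Y., Szepesvári, C., Auer, P., and Abbasi-Yadkori, Y. Evaluation and analysis of the performance of the EXP3 algorithm in stochastic environments. In *EWRL*, PMLR 24:103–116, 2013.

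Zhan, J., Han, Y., and Zhang, Z. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.
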